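# Almost-Sure Safety of Unknown Diffusions: Any Positive Barrier Margin Suffices, and a Zero Margin Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent learning-based controllers keep an unknown system safe by sampling it quickly near the boundary of the safe set. Under process noise, faster sampling no longer reveals the drift. This paper studies what can still be guaranteed for diffusions with bounded Lipschitz coefficients and a compact input set, where safety means never reaching the boundary. If a stochastic barrier condition holds with any positive margin, one event-triggered controller is safe with probability one. It observes only the barrier values and knows only the input set. For a compact, smoothly bounded safe set, this covers every system that can be kept safe with a known model, robustly to small drift perturbations. At zero margin, learning can be impossible. We construct smooth systems, each safe under a model-based feedback, such that every learning controller started near the boundary fails on one of them with probability close to one. We also find the exact threshold for control-affine barrier dynamics whose noise vanishes at the boundary and whose coefficients are kernel functions of one bounded-speed coordinate. If the kernel has a positive monotone spectral density $S$ with finite second moment, safe learning is possible for all compact input sets if and only if $\int_1^\infty\sqrt{\log(1/S(\omega))}\,\omega^{-3/2}d\omega=\infty$. With two such coordinates, it can fail even for the squared-exponential kernel.

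## I. Introduction

Autonomous systems often have to respect state constraints before an accurate model is available. Control barrier functions (CBFs) turn such constraints into conditions on the input [3], and Gaussian process models make these conditions robust to model error [4]. When uncertainty is large, however, no input satisfies the robust condition. Capone, Cosner, Ames and Hirche [1], [2] addressed this by exploring so quickly that feasibility returns before the boundary is reached. Their high-probability guarantee needs no backup controller. It assumes deterministic dynamics, a known kernel norm bound, derivative measurements, and a CBF with a margin $\epsilon>0$.

Process noise removes the basis of this argument, because a short piece of a noisy trajectory says little about the drift at any sampling rate. Other on-the-fly and model-free methods also concern deterministic systems, and assume known regularity bounds [5], [6] or a sign-definite input gain [7]. For known diffusions, almost-sure safety is understood through reciprocal barriers [8], [9] and viability theory [10], [11]. For unknown diffusions, [12] estimates the coefficients from data and aims at a prescribed safety probability. This leaves a basic question: if a diffusion can be kept safe with its model, can it be kept safe without it?

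In this work, we show that the answer depends on the margin. We assume bounded Lipschitz coefficients, smooth barriers and a compact input set.

- **Positive margin (Theorem 1).** A single controller is safe with probability one. The drift and diffusion are unknown and may depend nonlinearly on the input, and there may be several barriers. No bound, Lipschitz constant or value of the margin is known. The barrier values are monitored exactly and continuously.
- **Zero margin (Theorems 2 and 3).** There are families of systems, each safe with its model, that no learning controller keeps safe, even with the whole state path observed exactly. For the control-affine class of Definition 3 with one scheduling coordinate, an integral test on the kernel decides whether this can happen. With two coordinates, it happens for the squared-exponential kernel used in [1].

To our knowledge, both the guarantee and the obstruction are new. Several ingredients are not. Our controller draws on universal switching control [13], the rule of staying with a winner [14], and the division of a ruin budget among actions [15]. The lower bound adapts the van Trees argument [16] and the link between regret and information in [17], [18]. The matching upper bound uses the reduction of bandits to regression in [19], [20].

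Section II gives the setting and preliminary results. Section III treats a positive margin and Section IV a zero margin. Section V discusses the scope of the results, and Section VI concludes.

*Notation.* The positive constants $c,C$ may change between lines. They may depend on the system, but not on the levels $r$ and $l$ used below. We write $\mathbb D=\{2,4,8,\dots\}$, $\operatorname{sinc}z=\sin z/z$, and $\mathsf T_\nu$ for the Chebyshev polynomials.

## II. Background and Problem Setting

Consider the controlled diffusion
$$dx=f(x,u)\,dt+\Sigma(x,u)\,dW,\tag{1}$$
where $x\in\mathbb R^n$, the input lies in a compact set $\mathcal U\subset\mathbb R^m$, and $W$ is a Brownian motion. Both $f$ and $\Sigma$ are unknown. Barriers $h_1,\dots,h_q$ define the safe set $\mathcal C=\{x:\min_ih_i(x)\ge0\}$, and we put $\mathcal C^\circ=\{x:\min_ih_i(x)>0\}$.

**Assumption 1.** The functions $f$ and $\Sigma$ are bounded and Lipschitz in $(x,u)$. Each $h_i$ is $C^3$ and bounded, with bounded derivatives.

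For compact $\mathcal C$, the global bounds can be arranged by a cutoff.

A *controller* is a causal measurable map from its observations and an independent random seed to $\mathcal U$. We require the closed loop to have a weak solution until it leaves $\mathcal C^\circ$.

**Definition 1 (Safety).** A controller is *safe* from $x(0)\in\mathcal C^\circ$ if, with probability one, $x(t)\in\mathcal C^\circ$ for all $t\ge0$.

### A. Safety through Stochastic Barrier Functions

By Itô's formula, $dh_i=a_i\,dt+\sigma_i^\top dW$, where
$$a_i=\nabla h_i^\top f+\tfrac12\operatorname{tr}(\Sigma^\top\nabla^2h_i\,\Sigma),\qquad\sigma_i=\Sigma^\top\nabla h_i.$$
These functions are bounded and Lipschitz. We drop the index when $q=1$.

**Definition 2 (Margin).** The barriers have *margin* $\epsilon\ge0$ if there is $L>0$ such that, for every $x\in\mathcal C$, some $u\in\mathcal U$ satisfies
$$a_i(x,u)\ge\epsilon-Lh_i(x),\qquad\|\sigma_i(x,u)\|\le Lh_i(x)\qquad\text{for all }i.\tag{2}$$

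The first inequality is the robust feasibility condition of [1]. The second says that the input can cancel the noise across the boundary. The following form of the stochastic Nagumo condition [10], [11] shows that (2) with $\epsilon=0$ is needed even when the model is known.

**Lemma 1.** *Let Assumption 1 hold with $q=1$, let $\mathcal C$ be compact, and let $0$ be a regular value of $h$. With $\sup\emptyset=-\infty$, put*
$$\epsilon^*=\inf_{x\in\partial\mathcal C}\ \sup\{a(x,u):u\in\mathcal U,\ \sigma(x,u)=0\}.$$
*If $\epsilon^*\ge0$, then $h$ has margin $\epsilon^*$. If $\epsilon^*<0$, there is a state in $\mathcal C^\circ$ from which no controller is safe.*

*Proof.* On $\mathcal C$ we have $\operatorname{dist}(x,\partial\mathcal C)\le Ch(x)$. The first claim follows by using a maximizing input of a nearest boundary point.

If $\epsilon^*<0$, compactness of $\mathcal U$ gives $x^*\in\partial\mathcal C$ and $\lambda>0$ with $\max_u(a-\frac\lambda2\|\sigma\|^2)(x^*,u)<0$. The function
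$$B=(1-e^{-\lambda h})/\lambda+\eta\|x-x^*\|^2$$
is nonnegative on $\mathcal C$. For small $\eta,\varrho>0$, its Itô drift is at most $-c$, under every input, in the ball of radius $\varrho$ about $x^*$. The state therefore leaves the intersection of this ball with $\mathcal C^\circ$ in finite time. It leaves through the sphere with probability at most $B(x(0))/(\eta\varrho^2)$, which tends to zero as $x(0)\to x^*$. ∎

### B. Reproducing Kernel Hilbert Spaces and Exploration

This subsection is needed only at zero margin. Let $k$ be a stationary kernel on $\mathbb R^d$ with spectral density $S$. Its reproducing kernel Hilbert space $\mathcal H$ has the norm $\|\phi\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat\phi|^2/S$.

**Definition 3 (Zero-margin class).** The class $\mathcal Z(k,\mathcal U)$ consists of the systems satisfying Assumption 1 with $q=1$ for which the following holds, for some $L$ and some $\phi_0,\dots,\phi_m\in\mathbb R+\mathcal H$. The first $d$ state coordinates $s$, called *scheduling coordinates*, move with speed at most $L$. Moreover, with $\bar a(s,u)=\phi_0(s)+\sum_j\phi_j(s)u_j$,
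$$|a(x,u)-\bar a(s,u)|\le Lh(x),\qquad\|\sigma(x,u)\|\le Lh(x),\qquad\max_{u'\in\mathcal U}\bar a(s,u')\ge0$$
for all $x\in\mathcal C$ and $u\in\mathcal U$.

These systems satisfy (2) with $\epsilon=0$. For example, $s$ may be the position along a track and $h$ the distance to its edge.

**Assumption 2.** We have $d=1$. The density $S$ is even, positive and nonincreasing on $[0,\infty)$, with $S(0)=1$ and $\int\omega^2S\,d\omega<\infty$.

Define
$$I(S)=\int_1^\infty\frac{\sqrt{\log(1/S(\omega))}}{\omega^{3/2}}\,d\omega,\qquad\Omega(l)=\sup\{\omega\ge0:S(\omega)\ge e^{-l}\}.$$
We only use levels $l$ large enough that $\Omega(l)\ge4$.

**Lemma 2.** *Let Assumption 2 hold.*

*(a) We have $\Omega(l)\le Ce^{l/3}$. Moreover, $I(S)=\infty$ if and only if $\sum_{l\in\mathbb D}\sqrt{l/\Omega(l)}=\infty$.*

*(b) Put $R_l=\min\{1,\sqrt{l/\Omega(8l)}\}$ and $N_l=\lceil8l/R_l\rceil$, and fix $\phi\in\mathbb R+\mathcal H$. On every interval of length $2R_l$, $\phi$ is within $Ce^{-2l}$ of a polynomial of degree less than $N_l$.*

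*Proof.* (a) Monotonicity gives $|\omega|^3S(\omega)\le C$, and hence the bound on $\Omega$. By Fubini's theorem,
$$I(S)=\int_0^\infty\big(l\max\{1,\Omega(l)\}\big)^{-1/2}dl.$$
The integrand is monotone, so Cauchy condensation applies.

(b) We may assume $\phi\in\mathcal H$. Split $\hat\phi$ at $\Omega=\Omega(8l)$. We have
$$\int_{|\omega|>\Omega}S\,d\omega\le\int\min\{e^{-8l},C\omega^{-2}\}\,d\omega\le Ce^{-4l}.$$
By Cauchy–Schwarz, the high-frequency part of $\phi$ is at most $Ce^{-2l}$. The low-frequency part has $N$-th derivative at most $C\Omega^N$. Its Taylor remainder about the midpoint is thus at most $C(eR_l\Omega/N_l)^{N_l}\le Ce^{-N_l}$, because $R_l\Omega\le l/R_l\le N_l/8$. ∎

The next lemma is the log-determinant exploration rule of [20].

**Lemma 3.** *For every affine function $\hat\mu$ and every $\gamma>0$, there is a distribution $\pi$ on $\mathcal U$, measurable in $\hat\mu$, such that all affine $\mu$ satisfy*
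$$\max_{\mathcal U}\mu-\mathbb E_\pi\mu\le(m+1)/\gamma+\gamma\,\mathbb E_\pi(\mu-\hat\mu)^2.$$

*Proof.* After passing to its affine hull, we may assume that $\mathcal U$ affinely spans $\mathbb R^m$. Put $z=(1,u)$ and $M=\mathbb E_\pi zz^\top$. Let $\pi$ be a measurable selection of a maximizer of $\mathbb E_\pi\hat\mu+\gamma^{-1}\log\det M$. Differentiating toward the point mass at $u$ gives
$$\hat\mu(u)-\mathbb E_\pi\hat\mu+z^\top M^{-1}z/\gamma\le(m+1)/\gamma.$$
For $e=\mu-\hat\mu$, Cauchy–Schwarz gives $e(u)-\mathbb E_\pi e\le z^\top M^{-1}z/\gamma+\frac\gamma4\operatorname{Var}_\pi e$. Add the two inequalities. ∎

## III. Guaranteeing Safety with a Positive Margin

The controller has two things to find. It must cancel the noise very accurately, which a very short test can check. It must also obtain an inward drift, which takes longer to check but needs only coarse accuracy. Algorithm 1 therefore tests the noise on a fine net of inputs and the drift on coarse cells. It runs in consecutive rounds and filters a given adapted, $\mathcal U$-valued nominal input.

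---

**Algorithm 1: One round of the model-free safety filter**

**Input:** the set $\mathcal U$ and any threshold $\bar r\in(0,1]$.

1. At the starting time $T$, set $r_i=h_i(x(T))$, $r=\min_ir_i$ and $z_i(t)=h_i(x(t))/r_i$. End the round immediately if some $z_i$ reaches $1/2$ or $2$.
2. If $r>\bar r$, apply the nominal input for one time unit and end the round.
3. Otherwise, split $\mathcal U$ into at most $r^{-1/8}$ cells of diameter $O(r^{1/(8m)})$. Take an $r$-net $u^1,\dots,u^K\in\mathcal U$ with $K=O(r^{-m})$. Set $b=r^3/K$ and $\Delta=r^{1/8}b^2$, and start at $u^1$.
4. Perform a *step*: hold the current net point for time $\Delta$. *Abort* the step if some $z_i$ moves by $b$ from its value at the start of the step.
5. The $i$-th *balance* of a cell is the total change of $z_i$ while that cell was in use. *Retire* the current cell if one of its balances is below $-r^{1/4}$, or if it has been used for more than $r^{7/8}$ time units.
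6. End the round if all net points lie in retired cells, or if at least $Kr^{-3}$ steps have been aborted.
7. If the step was aborted or its cell was retired, advance cyclically to the next net point in a cell that is not retired. Return to line 4.

---

By construction, a round with $r\le\bar r$ lasts at most $2r^{3/4}$ and has at most $Cr^{-2m-7}$ steps. No round leaves $\mathcal C^\circ$. The only danger is that infinitely many rounds occur in finite time.

**Lemma 4.** *Let Assumption 1 hold, and let the barriers have a margin $\epsilon>0$. There is $r_*\in(0,\bar r]$ such that a round with $r\le r_*$ ends with $\prod_iz_i\ge3/2$, with conditional probability at least $1-\exp(-r^{-1/10})$.*

*Proof.* Throughout, $r$ is small. Every balance is at least $-r^{1/4}-b$, and the $i$-th balances sum to $z_i-1$. Hence $z_i\ge1-2r^{1/8}$ for all $i$. If the round ends by line 1, then some $z_i$ equals $2$, and $\prod_iz_i\ge3/2$. It remains to exclude line 6.

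*Three likely events.* A continuous martingale starting at zero reaches absolute value $\alpha$, while its quadratic variation is at most $v$, with probability at most $2e^{-\alpha^2/(2v)}$. Divide the round into windows of length $r^3$. Let $C_1$ be $2L$ plus twice a common Lipschitz constant of the $\sigma_i$.

(E1) The state stays within $r^{1/8}$ of $x(T)$. In each window, it stays within $r$ of its value at the start of that window. Since the coefficients are bounded, this fails with probability at most $Ce^{-cr^{-3/8}}+Cr^{-3}e^{-c/r}$.

(E2) No step is aborted during which $\|\sigma_i\|\le C_1r_i$ for all $i$. In any step, the drift moves $z_i$ by at most $C\Delta/r\le b/2$. An abort of this kind thus requires a martingale displacement of $b/2$ with quadratic variation at most $C_1^2\Delta$. By a union bound over the steps, (E2) fails with probability at most $Cr^{-2m-7}e^{-cr^{-1/8}}$.

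(E3) After every step, the martingale part of every balance is at most $r^{1/4}/2$ in absolute value. Its increments over steps have conditional mean zero and are bounded by $2b$. A cell is used in at most $r^{7/8}/\Delta+Kr^{-3}+3$ steps, so the squared bounds sum to at most $5r^{3/4}$. By the maximal Azuma–Hoeffding inequality, (E3) fails with probability at most $2qr^{-1/8}e^{-r^{-1/4}/40}$.

These probabilities sum to at most $\exp(-r^{-1/10})$. Assume from now on that (E1)–(E3) hold.

*Good cells are never retired.* Call $i$ *active* if $r_i\le\epsilon/(8L)$. Call a cell *good* if $a_i(x(T),u)\ge\epsilon/2$ for all $u$ in the cell and all active $i$.

By (E1), $a_i\ge\epsilon/4$ for active $i$ whenever a good cell is in use. The drift part of its $i$-th balance is then nonnegative. For inactive $i$, the drift part is at least $-Cr^{7/8}$. By (E3), no balance of the cell falls below $-r^{1/4}$.

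Suppose that a good cell were used for more than $r^{7/8}$ time units, and take $i$ with $r_i=r$. Its $i$-th balance would be at least $\epsilon r^{-1/8}/4-r^{1/4}$. The other $i$-th balances sum to at least $-2r^{1/8}$, so $z_i>2$. This contradicts line 1.

*Few steps are aborted.* Consider a window starting at time $t'$. Let $u^*$ satisfy (2) at $x(t')$, and let $u^j$ be a net point within $r$ of $u^*$. Since $h_i(x(t'))\le2r_i$, we have $a_i(x(t'),u^*)\ge3\epsilon/4$ for active $i$. By (E1) and Lipschitz continuity, the cell of $u^j$ is good. Moreover, $\|\sigma_i(x(t),u^j)\|\le C_1r_i$ for all $i$ throughout the window.

The algorithm cannot skip $u^j$. By (E2), once it starts a step with $u^j$ in this window, it keeps that input until the window ends. Each window therefore contains at most $K$ aborts, and the round contains at most $K(2r^{-9/4}+1)<Kr^{-3}$. Neither condition in line 6 is met. ∎

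**Theorem 1.** *Let Assumption 1 hold, and let the barriers have some margin $\epsilon>0$. Then Algorithm 1 is safe from every $x(0)\in\mathcal C^\circ$. It applies the nominal input whenever $\min_ih_i>2\bar r$. The expected number of steps up to time $t$ is at most $C(1+t)$, and for every $p>0$,*
$$\mathbb E\sup_{t'\le t}\max_ih_i(x(t'))^{-p}\le C_p(1+t).$$
*The constants depend on the system, $x(0)$ and $\bar r$. The algorithm does not use them.*

*Proof.* Since the barriers are bounded, we may assume $p\ge2m+7$. Let $T_j$ be the start of round $j$, and put $V_j=\prod_ih_i(x(T_j))^{-p}$. Then $V_{j+1}\le2^{qp}V_j$. If round $j$ has level $r$, then also $V_j\ge cr^{-p}$.

After decreasing $r_*$, Lemma 4 gives, for $r\le r_*$,
$$\mathbb E[V_{j+1}\mid\mathcal F_{T_j}]\le\big((2/3)^p+2^{qp}e^{-r^{-1/10}}\big)V_j\le\tfrac34V_j.$$

If $r>r_*$, then $V_{j+1}\le C$. Such a round lasts at least a fixed time $c$ with conditional probability at least $1/2$, because $b$ and $\Delta$ are bounded below and the coefficients are bounded. Every round lasts at most two time units. Hence the expected number of such rounds started by time $t$ is at most $2(t+2)/c$.

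The finite sums $M_J=\sum_{j\le J}\mathbb E[V_j\mathbf 1\{T_j\le t\}]$ therefore satisfy $M_J\le V_0+\frac34M_J+C(1+t)$. Consequently,
$$\mathbb E\sum_jV_j\mathbf 1\{T_j\le t\}\le C(1+t).\tag{3}$$
Since $V_j$ is bounded below, only finitely many rounds start by time $t$, almost surely. This proves safety.

In round $j$, both the number of steps and $\max_ih_i^{-p}$ are at most $CV_j$, so (3) gives the two estimates. Finally, $\min_ih_i\le2\bar r$ throughout any round that overrides the nominal input. ∎

**Corollary 1.** *In the setting of Lemma 1, consider the systems obtained by adding a bounded Lipschitz perturbation to $f$. The following are equivalent.*

1. *$\epsilon^*>0$.*
2. *For every perturbation of sufficiently small supremum norm, some controller that knows the perturbed model is safe from all of $\mathcal C^\circ$.*
3. *For every perturbation of sufficiently small supremum norm, Algorithm 1 is safe from all of $\mathcal C^\circ$.*

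*Proof.* Small perturbations preserve $\epsilon^*>0$, so 1 implies 3 by Lemma 1 and Theorem 1. Clearly 3 implies 2. If $\epsilon^*\le0$, the drift $f-\eta\nabla h$ has $\epsilon^*<0$ for every $\eta>0$, and 2 fails by Lemma 1. ∎

**Remark 1.** Additive noise is covered when the inputs are unconstrained. Let $dx=(f_0(x)+g(x)u)dt+\Sigma(x)dW$ have bounded Lipschitz coefficients. Suppose that every $x\in\mathcal C$ admits $\|v\|\le1$ with $\nabla h_i^\top gv\ge\epsilon-Lh_i$ for all $i$, where $\epsilon>0$. In a round with $r\le\bar r$, run the algorithm for $v$ in the clock $t/r^2$, and apply $u=v/r^2$. In this clock the drift is $r^2f_0+gv$ and the diffusion is $r\Sigma$. For small $r$, (2) then holds along the round with margin $\epsilon/2$ and uniform constants. For a bounded nominal input, the proofs above apply unchanged.

## IV. Learning at Zero Margin

In [1], the margin is regarded as mild because it can be gained by enlarging the safe set. This does not carry over to diffusions, since the noise need not vanish on the enlarged boundary. Our lower bounds use the following systems.

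**Example 1.** Let $\mathcal U$ be the unit disc in $\mathbb R^2$. Let $\psi$ be smooth, increasing and bounded, with bounded derivatives and $\psi(y)=y$ on $[-1,1]$. The state is $(s,y)$ and the barrier is $h=\psi(y)$. The coordinates $s$ solve a known smooth differential equation with $s(0)=0$, and
$$dy=-D\,dt+\psi(y)\,dW,\qquad D=1+\theta^2-(1-\theta^2)u_1-2\theta u_2.\tag{4}$$
Only the function $\theta=\theta(s)$ is unknown.

The vector $(1-\theta^2,2\theta)$ has length $1+\theta^2$. Hence $D\ge0$, with equality exactly for
$$u=(1-\theta^2,\,2\theta)/(1+\theta^2).\tag{5}$$
This feedback is safe, since it gives $dy=\psi(y)dW$. If $\theta,\theta^2\in\mathcal H$, then for the kernels and curves $s(t)$ used below, the system belongs to $\mathcal Z(k,\mathcal U)$.

**Definition 4.** A family of systems (4) *defeats learning* if for every $\delta>0$ there is $\bar y>0$ with the following property. For every $y(0)\in(0,\bar y]$ and every controller, some member reaches $\partial\mathcal C$ by time $1$ with probability at least $1-\delta$. The controller may know the family and observe the whole past state path.

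Let primes denote derivatives in $\theta$. Since $D$ is a nonnegative quadratic with $D''=2(1+u_1)\in[0,4]$, we have, for $|\theta|\le1/2$,
$$D'^2\le8D,\qquad D''\ge2(1-4D).\tag{6}$$
For the second inequality, note that $u_1\le0$ implies $D\ge(1-|\theta|)^2\ge1/4$. The first inequality means that information about $\theta$ costs drift toward the boundary.

We now bound the time that the state can spend at one logarithmic distance from the boundary. Define
$$E_t^l=\{y(t)\le e^{-14l},\ \text{and}\ e^{-30l}<y<1\text{ on }[0,t]\}.$$
All variables $\xi$ below have density $\cos^2(\pi\xi/2)$ on $[-1,1]$. They are independent of each other, of $W$, and of the controller's seed.

**Lemma 5.** *Let $l\ge1$ and $w\in[e^{-l},1]$. Let $t_i\in(0,1]$ be distinct multiples of $w$, and put $J=\bigcup_i(t_i-w,t_i]$. Let $v_i$ be continuous deterministic functions with*
$$v_i\ge\tfrac12\ \text{ on }(t_i-w,t_i],\qquad\sum_{i:\,t_i\ge t}v_i(t)^2\le C_0\ \text{ for }t\in[0,1].\tag{7}$$
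*Suppose that $|\theta|\le1/2$ and $\theta(s(t))=\theta^\circ(t)+e^{-6l}\sum_i\xi_iv_i(t)$, where $\theta^\circ$ is independent of the $\xi_i$, $W$ and the seed. Then every controller satisfies*
$$\int_J\mathbb P(E_t^l)\,dt\le Cl\sqrt w,$$
*where $C$ depends only on $C_0$.*

*Proof.* We may assume $y(0)\in(e^{-30l},1)$. Let $\tau$ be the exit time from this interval, and put $\lambda(t)=\mathbb E[\mathbf 1\{t<\tau\}D_t/y_t]$. Before $\tau$, we have $d\log y=-(D/y+\frac12)dt+dW$. Taking expectations gives
$$\int_0^1\lambda\,dt\le30l.\tag{8}$$

Fix $t\in(t_i-w,t_i]$. Write $v=v_i$ and $\vartheta=e^{-6l}\xi_i$. Let $p$ be the density of $\vartheta$, and put $Z^0=\partial_\vartheta\log p$. Then $\mathbb E(Z^0)^2=\pi^2e^{12l}$.

*Integration by parts.* Let $\mathbb Q$ be the law of the seed and the stopped path when $dy=y\,d\tilde W$. By Girsanov's theorem, their law under $\theta$, up to $t\wedge\tau$, has density
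$$\Lambda=\exp\Big(-\int_0^{t\wedge\tau}\frac Dy\,d\tilde W-\frac12\int_0^{t\wedge\tau}\frac{D^2}{y^2}\,dt'\Big).$$
The input and the event $E=E_t^l$ are functions of the path and the seed, so they do not vary with $\vartheta$ under $\mathbb Q$. Thus
$$Z_t:=\partial_\vartheta\log\Lambda=-\int_0^{t\wedge\tau}\frac{D'v}{y}\,dW.$$
Here $\log\Lambda$ is a polynomial in $\vartheta$ whose coefficients have all exponential moments, so we may differentiate under the expectation.

Since $p$ vanishes at its endpoints, $\int\partial_\vartheta\big(p\,\mathbb E_{\mathbb Q}[\mathbf 1_ED_t'\Lambda]\big)d\vartheta=0$. Averaging over the remaining parameters gives
$$\mathbb E[\mathbf 1_ED_t''v(t)]=-\mathbb E[\mathbf 1_ED_t'(Z^0+Z_t)].$$
By (6), (7) and Cauchy–Schwarz with weight $y_t$,
$$\mathbb P(E)\le4e^{-14l}\lambda(t)+\sqrt{8\lambda(t)}\,\sqrt{\mathbb E[\mathbf 1_E\,y_t(Z^0+Z_t)^2]}.\tag{9}$$

*The weighted score.* Before $\tau$, the Itô drift of $yZ^2$ is
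$$-DZ^2-2ZD'v+D'^2v^2/y\le8v^2(1+D/y),$$
because (6) gives $|2ZD'v|\le DZ^2+8v^2$. With $\Gamma(t)=\int_0^tv_i^2(1+\lambda)\,dt'$, it follows that
$$\mathbb E[\mathbf 1_E\,y_t(Z^0+Z_t)^2]\le2\pi^2e^{-2l}+16\,\Gamma(t).$$

By (7) and (8),
$$\int_J\Gamma\,dt\le w\int_0^1(1+\lambda(t))\sum_{i:\,t_i\ge t}v_i(t)^2\,dt\le31C_0lw.$$
Integrating (9) and applying Cauchy–Schwarz once more yields
$$\int_J\mathbb P(E^l_t)\,dt\le120le^{-14l}+\sqrt{240l}\,\sqrt{2\pi^2e^{-2l}+496C_0lw}.$$
Since $w\ge e^{-l}$, this is at most $Cl\sqrt w$. ∎

We also need to control upward moves. Let $\rho_l$ be the first time that $y\le e^{-15l}$. A *rebound at level $l$* occurs if $y$ reaches $e^{-14l}$ after $\rho_l$ and before hitting zero. Stopped at zero, $y$ is a nonnegative supermartingale. Hence
$$\mathbb P(\text{rebound at level }l)\le e^{-l}.\tag{10}$$

**Theorem 2.** *Let Assumption 2 hold.*

*(a) If $I(S)<\infty$, the family of systems (4) with $\dot s=1$ and $\|\theta\|_{\mathcal H},\|\theta^2\|_{\mathcal H}\le1$ defeats learning.*

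*(b) If $I(S)=\infty$, then for every compact $\mathcal U$, one randomized controller is safe for every system in $\mathcal Z(k,\mathcal U)$ and every $x(0)\in\mathcal C^\circ$. It observes $s$ and $h$, and knows only $S$ and $\mathcal U$.*

*Proof of (a).* For large $l\in\mathbb D$, put $\Omega=\Omega(l)$ and $w=1/\lceil l\Omega\rceil$. By Lemma 2, $w\ge e^{-l}$. Consider
$$v(s)=\operatorname{sinc}^2\sqrt{(\Omega s/4-l)^2-l^2},$$
a shifted and squared transform of the Kaiser window [21]. This function is entire, of exponential type at most $\Omega/2$. On the real line it is at most $e^{2l}$, and at most the reciprocal of the radicand where that is positive. Hence $\|v\|_{L^2}\le e^{3l}$. By the Paley–Wiener theorem, its spectrum lies in $[-\Omega/2,\Omega/2]$.

At $s=-z\le0$, the radicand is $\Omega^2z^2/16+l\Omega z/2$. This is at least $z/(4w)$, and it is at most $1$ when $z\le w$. Therefore
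$$v(-z)\le\min\{1,4w/z\}\ \text{ for }z>0,\qquad v(-z)\ge\sin^21>\tfrac12\ \text{ for }0\le z\le w.$$
The translates $v_i(t)=v(t-iw)$, $1\le i\le1/w$, thus satisfy (7) with $C_0=9$ and $J=(0,1]$.

Define
$$\theta_l=e^{-6l}\sum_i\xi_{l,i}v_i,\qquad\theta=\sum_{l\in\mathbb D,\ l\ge l_0}\theta_l.$$
Both the supremum norm and the $L^2$ norm of $\theta_l$ are at most $e^{-2l}$. For $l'\le l$, the spectra of $\theta_l$ and $\theta_l\theta_{l'}$ lie in $[-\Omega(l),\Omega(l)]$, where $S\ge e^{-l}$ almost everywhere. Hence
$$\|\theta_l\|_{\mathcal H}\le e^{-3l/2},\qquad\|\theta_l\theta_{l'}\|_{\mathcal H}\le e^{-3l/2-2l'}.$$
For large $l_0$, every realization satisfies $|\theta|\le1/2$ and belongs to the stated family.

Let $l_1\ge l_0$ be dyadic and $y(0)\le e^{-15l_1}$. Suppose that $y>0$ on $[0,1]$ and that there is no rebound at any dyadic level $l\ge l_1$. Then the intervals $[\rho_l,\rho_{2l})$ cover $[0,1]$, and $E_t^l$ holds on the $l$-th of them. Thus $\sum_{l\ge l_1}\int_0^1\mathbf 1_{E_t^l}\,dt\ge1$. Markov's inequality, Lemma 5 and (10) give
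$$\mathbb P(y>0\text{ on }[0,1])\le\sum_{l\in\mathbb D,\ l\ge l_1}\Big(e^{-l}+C\sqrt{l/\Omega(l)}\Big).$$
By Lemma 2, the right side tends to zero as $l_1\to\infty$. The left side is an average over $\theta$, so some realization satisfies the same bound. ∎

*Proof of (b).* Lemma 2 gives $\sum_{l\in\mathbb D}R_l=\infty$. Choose $\kappa_l\in(0,1]$ with $\kappa_l\to0$ such that the times $H_l=\kappa_lR_l$ still have infinite sum. Let $\tau_l$ be the first time that $h\le e^{-l}$. For large dyadic $l$ with $e^{-l}<h(x(0))$, *stage $l$* runs from $\tau_l$ to $\min\{\tau_l+H_l,\tau_{2l}\}$. Outside the stages, any input may be used.

*The controller.* In stage $l$, write $R=R_l$, $N=N_l$ and $s_0=s(\tau_l)$. Define the features
$$\varphi(s,u)=(1,u)\otimes\big(\mathsf T_\nu((s-s_0)/R)\big)_{0\le\nu<N}.$$
Sample at times $t_j=\tau_l+j\Delta$, where $\Delta\le e^{-8l}$ divides $H_l$. Write $h_j=h(x(t_j))$ and $\varphi_j(u)=\varphi(s(t_j),u)/h_j$. From the past inputs $u_i$, compute
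$$G_j=I+\Delta\sum_{i<j}\varphi_i(u_i)\varphi_i(u_i)^\top,\qquad\hat\beta_j=G_j^{-1}\sum_{i<j}\varphi_i(u_i)\,\frac{h_{i+1}-h_i}{h_i}.$$
Draw $u_j$ from the distribution of Lemma 3 with $\hat\mu=\hat\beta_j^\top\varphi_j(\cdot)$ and $\gamma=\sqrt{\kappa_l}\,R/l$. Hold it until the next sample.

We show that, for large $l$,
$$\mathbb P(\tau_{2l}\le\tau_l+H_l\mid\mathcal F_{\tau_l})\le\tfrac12\qquad\text{on }\{\tau_l<\infty\}.\tag{11}$$
Expectations below are conditional on $\mathcal F_{\tau_l}$, and sums run over the steps begun in the stage. For the analysis, we let the last step run its full length. This changes nothing before $\tau_{2l}$.

*Approximation.* For large $l$, we have $N\le e^{2l}$ and $LH_l\le R$. Thus $|s-s_0|\le R$ and $\|\varphi\|^2\le CN$. The polynomials from Lemma 2(b) are uniformly bounded on this interval, and so are their Chebyshev coefficients. Since $h_j\ge e^{-2l}$, there is $\beta$ with $\|\beta\|^2\le CN$ such that $\mu_j(u)=\beta^\top\varphi_j(u)$ satisfies
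$$|a(x(t_j),u)/h_j-\mu_j(u)|\le C,\qquad\max_{\mathcal U}\mu_j\ge-C.\tag{12}$$

*Regression.* Put
$$\eta_j=\frac{h_{j+1}-h_j}{h_j\sqrt\Delta}-\sqrt\Delta\,\mu_j(u_j).$$
Within a step, the state moves by $O(\sqrt\Delta)$ in $L^2$, and $\sqrt\Delta\le h_j$. Condition on the past and on $u_j$. By (12), Lipschitz continuity and $\|\sigma\|\le Lh$, the variable $\eta_j$ has mean $O(\sqrt\Delta)$ and second moment $O(1)$.

Define
$$V_j=(\hat\beta_j-\beta)^\top G_j(\hat\beta_j-\beta),\qquad e_j=\sqrt\Delta\,(\hat\beta_j-\beta)^\top\varphi_j(u_j),$$
and $g_j=\Delta\,\varphi_j(u_j)^\top G_j^{-1}\varphi_j(u_j)$. For large $l$, we have $g_j\le C\Delta Ne^{4l}\le1$. The Sherman–Morrison formula gives
$$V_{j+1}-V_j=\frac{-e_j^2+2e_j\eta_j+g_j\eta_j^2}{1+g_j}.$$
The conditional mean of this increment is at most $-e_j^2/4+C\Delta+Cg_j$. Also $\sum_jg_j\le2\log\det G\le CNl$, where $G$ is the final matrix. Since $V_0\le CN$,
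$$\mathbb E\sum_je_j^2\le CNl\le Cl^2/R.$$
Lemma 3 now yields
$$\mathbb E\sum_j\Delta\big(\max_{\mathcal U}\mu_j-\mu_j(u_j)\big)\le\frac{(m+1)H_l}\gamma+\frac{C\gamma l^2}R\le C\sqrt{\kappa_l}\,l.\tag{13}$$

*Safety.* Within step $j$ and before $\tau_{2l}$, (12) gives
$$-a/h\le\max_{\mathcal U}\mu_j-\mu_j(u_j)+C+Ce^{4l}\|x(t)-x(t_j)\|.$$
The last term has expectation $O(1)$. Apply Itô's formula to $\log h$, using $\|\sigma\|/h\le L$ and (13). The decrease of $\log h$ over the stage is then bounded by a nonnegative variable of mean at most $C\sqrt{\kappa_l}\,l+C$. Reaching $\tau_{2l}$ requires a decrease of $l$, so Markov's inequality proves (11).

By (11), $\mathbb E e^{-\tau_{2l}}\le(1-H_l/4)\,\mathbb E e^{-\tau_l}$ for large $l$, now without conditioning. Since $\sum_lH_l=\infty$, we obtain $\tau_l\to\infty$ almost surely. ∎

**Remark 2.** For $S(\omega)=e^{-|\omega|^\alpha}$, the integral $I(S)$ diverges exactly when $\alpha\ge1$. It converges for every Matérn kernel satisfying Assumption 2. The test differs from Krein's condition $\int_1^\infty\log(1/S)\,\omega^{-2}d\omega=\infty$, under which a Gaussian process is determined by its past [22]. If $\log(1/S)\sim\omega/\log^\alpha\omega$, Krein's condition holds for $\alpha\le1$, whereas safe learning is possible for $\alpha\le2$.

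With a second scheduling coordinate, the state can move along a curve on which even an entire function is hard to predict.

**Theorem 3.** *Let $d=2$ and $k(s,s')=\exp(-\|s-s'\|^2/2)$. There is a smooth, compactly supported function $\zeta$ such that the family of systems (4) with $\dot s=(1,\zeta'(s_1))$ and $\|\theta\|_{\mathcal H},\|\theta^2\|_{\mathcal H}\le1$ defeats learning.*

*Proof.* For large $l=2^j$, put
$$N=\lceil l^{3/4}\rceil,\qquad M=\lceil l^{4/5}\rceil,\qquad w=N^{-3},\qquad\eta=e^{-j^2}.$$
Let $I_j=[1-\frac1j,1-\frac1{j+1}]$. On $I_j$, set $\zeta(t)=\eta\chi_j(t)\cos(N^2t)$, and set $\zeta=0$ elsewhere. Here $\chi_j$ is a fixed smooth bump rescaled to $I_j$, with values in $[0,1]$, equal to $1$ on the middle third and vanishing near the ends. Since $\eta$ decays faster than every power of $1/l$, the function $\zeta$ is smooth. We have $s(t)=(t,\zeta(t))$.

Take those $t_i=iw$ for which $(t_i-w,t_i]$ lies in the middle third of $I_j$. The union $J_l$ of these intervals has length at least $c/j^2$.

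*Test functions.* The normalized Fejér kernel is
$$F(\alpha)=\Big(\frac{\sin(N\alpha/2)}{N\sin(\alpha/2)}\Big)^2=\sum_{0\le\nu<N}c_\nu\cos\nu\alpha,\qquad c_\nu\ge0,\quad\sum_\nu c_\nu=1.$$
Let $P=\sum_\nu c_\nu\mathsf T_\nu$ and $Q_i=2\sum_\nu c_\nu\cos(\nu i/N)\mathsf T_\nu$. Then
$$P(\cos\alpha)=F(\alpha),\qquad Q_i(\cos\alpha)=F(\alpha-i/N)+F(\alpha+i/N).$$
In particular, $0\le P(1-z)\le\min\{1,2/(N^2z)\}$ for $z\in(0,1]$. Define
$$\Phi_i(s)=2e^{-\|s\|^2/4}\,(1+s_1-t_i)^M\,P(1+s_1-t_i)\,Q_i(s_2/\eta),\qquad v_i(t)=\Phi_i(s(t)).$$

We verify (7) for large $l$. On $(t_i-w,t_i]$, the Gaussian factor is at least $0.7$, and the next two factors tend uniformly to $1$. The last factor is at least $F(N^2(t-t_i))\ge\operatorname{sinc}^2(1/2)>0.9$. Hence $v_i\ge1/2$ there.

For $t\in I_j$, write $\zeta(t)/\eta=\cos\alpha$. Group the indices with $t_i\ge t$ into consecutive runs of $N$, numbered $\nu=0,1,\dots$. In one run, the angles $i/N$ are spaced by $1/N$ in an interval of length below $1$. Since $F(\alpha)\le\min\{1,\pi^2/(N\operatorname{dist}(\alpha,2\pi\mathbb Z))^2\}$, the values $Q_i(\cos\alpha)^2$ sum to at most $C$ over the run. In run $\nu\ge1$, we have $t_i-t\ge\nu/N^2$, so the factor $P$ is at most $2/\nu$. Thus $\sum_{t_i\ge t}v_i(t)^2\le C$.

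For $t<\inf I_j$, we have $t_i-t\ge c/j^2$, and so
$$|v_i(t)|\le4(2/\eta)^Ne^{-cM/j^2}.$$
Because $M/j^2$ dominates $Nj^2$, these at most $N^3$ terms have square sum at most $1$. For $t>\sup I_j$, the sum is empty. This proves (7).

*Norms.* Let $b\in\{1/4,1/2\}$ and let $\nu$ be a multi-index. The Fourier transform of $s^\nu e^{-b\|s\|^2}$ has modulus $C|\partial^\nu e^{-\|\omega\|^2/(4b)}|$. Cauchy's estimate with unit radii bounds this by $C\nu!\,e^{-2\|\omega\|^2/5}$. Since $S$ is proportional to $e^{-\|\omega\|^2/2}$,
$$\|s^\nu e^{-b\|s\|^2}\|_{\mathcal H}\le C\nu!.$$

The polynomial part of $\Phi_i$ has degree $O(l^{4/5})$, and its coefficients have absolute sum $\exp(O(l^{4/5}j^2))$. Hence $\Phi_i$ has $\mathcal H$-norm at most $e^l$ for large $l$. So does its product with any test function of the same or a lower level. There are at most $e^l$ indices at level $l$. For large $l_0$, every realization of
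$$\theta=\sum_{l\in\mathbb D,\ l\ge l_0}e^{-6l}\sum_i\xi_{l,i}\Phi_i$$
therefore satisfies $|\theta|\le\|\theta\|_{\mathcal H}\le1/2$ and $\|\theta^2\|_{\mathcal H}\le1$.

*Reaching the boundary.* Let $l_1\ge l_0$ be dyadic and $y(0)\le e^{-15l_1}$. Suppose that $y>0$ on $[0,1]$, with no rebound at any dyadic level $l\ge l_1$. There is a first such level with $\rho_{2l}>\sup J_l$. By minimality, $\rho_l\le\inf J_l$, so $E_t^l$ holds throughout $J_l$.

For a given $l$, Lemma 5 bounds the probability of this last event by $Cl\sqrt w/|J_l|\le Cl^{-1/8}\log^2l$. Together with (10),
$$\mathbb P(y>0\text{ on }[0,1])\le\sum_{l\in\mathbb D,\ l\ge l_1}\big(e^{-l}+Cl^{-1/8}\log^2l\big).$$
This tends to zero as $l_1\to\infty$, and some realization of $\theta$ satisfies the same bound. ∎

## V. Discussion

### A. The Role of the Noise

If $\Sigma=0$ and $q=1$, zero margin suffices under Assumption 1 alone. Whenever $h=r\le1/4$, sweep through an $r$-net of $K$ inputs for at most $r$ time units. Keep an input that was switched on at time $t'$ until $h$ has dropped by $r^2/K+r\log(1/r)(t-t')$. A sweep then loses at most $r^2(1+\log(1/r))<r$.

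During a sweep the state moves by $O(r)$, so some net point has $\dot h\ge-Cr$ throughout. For small $r$, this point is never dropped, and the sweep lasts the full time $r$. Hence $\log(1/h)$ grows at most exponentially in time. The obstruction in Section IV thus comes from a noise term that is harmless when the model is known.

### B. Practicability and Scope

Algorithm 1 needs exact, continuous monitoring of the barriers and instantaneous input changes. Its mean switching rate is finite, but the constants are large and we have not optimized them. Unlike the method of [1], it builds no model and need not stop exploring. The controller of Theorem 2(b) is meant to establish the threshold, and its sampling rate grows without bound near the boundary.

Our lower bounds concern reaching the boundary, which is the event that the algorithm of [1] is designed to prevent. After that time, system (4) can remain in $\mathcal C$ only if the input equals (5) at almost every instant, because a nonnegative supermartingale that starts at zero stays there. The lower bounds use the disc as input set. We do not determine the threshold for other input sets, such as polytopes.

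## VI. Conclusion

For diffusions with bounded Lipschitz coefficients and compact input sets, any positive barrier margin makes a model unnecessary for almost-sure safety. One controller, which observes only the barriers, works for all such systems. At zero margin, a system can be safe with its model while no learning controller can protect the family to which it belongs. For the control-affine class with one scheduling coordinate, an explicit integral of the kernel's spectral density marks the transition. Extending these results to noisy barrier measurements and rate-limited actuators remains open.
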